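# The Jump Correction Vanishes at the $\ell_0$-Penalized M-Estimator

Claude

*Autonomous unpublished manuscript*

When a proximal operator is discontinuous, the Onsager term of Vector Approximate Message Passing (VAMP) needs a correction for the rows that cross the jump set. Liu, Adhikari and Pandit derived this correction, estimated it with a kernel of bandwidth $b$, and proved State Evolution (SE) for the corrected iterates. We show that this description cannot be extended from the iterates to the M-estimator, and we identify what replaces it. Our example is group sparse regression with the $\ell_0$ penalty and a Gaussian design with $n$ features, in the proportional regime. The global minimizer is an approximate fixed point of VAMP with the *uncorrected* Onsager term. Up to logarithms, at most a fraction $t^2$ of its rows lie within distance $t$ of the jump set, so the kernel correction is at most of order $b$, whereas its SE counterpart is always positive. The jumps of the M-estimator still contribute $\Theta(n)$ degrees of freedom. Those that change at most $k$ rows of the support contribute at most $\sqrt{kn}$, again up to logarithms. We prove lower bounds showing that none of these exponents can be improved.

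## 1 Introduction

In group sparse regression we observe $y=\Psi x_0+\xi\in\mathbb R^{m\times d}$, with a design $\Psi\in\mathbb R^{m\times n}$, a signal $x_0\in\mathbb R^{n\times d}$ and noise $\xi$. The $\ell_0$-penalized M-estimator is

$$
\hat x\in\arg\min_{x\in\mathbb R^{n\times d}}\ \tfrac12\|y-\Psi x\|^2+\lambda\,\#\{i:x_i\neq0\}. \tag{1}
$$

For $d=1$ this is best subset selection.

Problem (1) is the first application in the work of Liu, Adhikari and Pandit [1] on VAMP [2] with discontinuous denoisers. Here the denoiser is hard thresholding, which jumps across a sphere. They add to the Onsager term the integral of the input density over that sphere, and prove that SE then describes any fixed number of iterations. Their theorem makes no claim about the global minimizer $\hat x$.

For an orthonormal design, $\hat x$ is hard thresholding of $\Psi^\top y$. Its rows enter and leave the support one at a time, and the correction accounts exactly for these events. One might hope that the same is asymptotically true for the random designs that VAMP is built for. We show that it fails for the Gaussian design.

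**Main contributions.** We work with any fixed $d$. We allow every aspect ratio $\lim n/m<1$, and larger aspect ratios under a sparsity condition.

- First, the M-estimator has a *pseudogap*: $O(nt^2\log(1/t))$ rows lie within $t$ of the threshold (Theorem 1(a)). Hence the kernel correction vanishes at $\hat x$, and $\hat x$ is an approximate fixed point of uncorrected VAMP (Corollary 1).
- Second, we apply the distributional Stein's lemma to the whole estimator rather than to the denoiser. Its jump term is $\Theta(n)$. Jumps that change at most $k$ rows of the support contribute $O(\sqrt{kn}\log^{3/2}(en/k))$ (Theorem 2(a),(b)). Single-row jumps are therefore negligible, and so are all jumps of $o(n)$ rows.
- Finally, both upper bounds are attained up to logarithms at arbitrarily small scales (Theorems 1(b) and 2(c)). The exponents $2$ and $1/2$ are thus optimal.

**Related work.** SE for discontinuous denoisers is proved in [1] and, for scalar AMP, in [3]. Vilucchio et al. [4] identify the global minimizer of a non-convex problem with the SE prediction, assuming Lipschitz proximal operators and a stability condition. This excludes (1). Replica calculations indicate that the corresponding prediction for $\ell_0$ minimization is unstable [5]. For the Lasso, the analogue of the denoiser input $\hat r$ defined below is the debiased estimate, whose error is asymptotically Gaussian in empirical distribution [6].

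Tibshirani [7] introduced the *search degrees of freedom* and computed them for orthogonal designs. Mikkelsen and Hansen [8] wrote them as a boundary integral and proved that they are positive for best subset selection. They also observed that boundaries can involve several predictors. Tibshirani and Rosset [9] proved the upper bound $2.29n$. We know of no earlier result on how this quantity is divided among jump sizes, or on the number of rows of $\hat x$ near the threshold.

Our guide is the physics of mean-field spin glasses. A linear pseudogap of local fields was predicted there by Thouless, Anderson and Palmer [10]. Palmer and Pond [11] explained it by flipping many weakly pinned spins together, and Section 5.2 is a rigorous form of their idea for regression. Yan et al. [12] pointed out that correlations among those spins obstruct the naive argument. We handle this obstruction by random thinning, which costs a logarithm. The link between pseudogaps and avalanches is discussed in [13], and equilibrium avalanches are computed by the replica method in [14].

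**Organization of the paper.** Section 2 defines margins and jumps, and Section 3 recalls VAMP. Section 4 states the results and Section 5 proves the two theorems. The random matrix estimates are in Appendix A, and the corollary is proved in Appendix B.

## 2 Preliminaries

### 2.1 Notation

For an array $x$, we write $x_i$ for its $i$-th row and $x_A$ for its rows in $A$. For the design, $\Psi_i$ and $\Psi_A$ denote columns. The projection onto the span of $\Psi_S$ is $P_S$, and $P_S^\perp=I-P_S$. Norms and inner products are Frobenius unless marked "op". We write $\mathcal H$ for surface measure, and set

$$
\ell_k=\log(en/k),\qquad t_{\min}=\sqrt{(\log n)/n}.
$$

Note that $k\ell_k$ increases on $(0,n]$. The constants $c,C>0$ depend only on the parameters in Section 4.1 and may change from line to line. Numbered constants do not change. Throughout, $n$ is sufficiently large.

### 2.2 Supports and margins

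Let $V_S(y)=\frac12\|P_S^\perp y\|^2+\lambda|S|$. A support is *optimal* at $y$ if it minimizes $V_S(y)$, in which case $|S|\le m$. Let $\hat S$ be the first optimal support in a fixed ordering. Let $x^S$ be the least-squares fit on $S$, padded with zeros, so that $\hat x=x^{\hat S}$. Put $u^S=\Psi^\top P_S^\perp y$, which vanishes on $S$.

**Definition 1 (Margins).** For $|S|<m$, let $\gamma_S=1-|S|/m$ and $r^S=x^S+u^S/\gamma_S$. The *margin* of row $i$ is

$$
e_i^S=\begin{cases}\frac{\gamma_S}2\|r^S_i\|^2-\lambda,& i\in S,\\[2pt] \lambda-\frac{\gamma_S}2\|r_i^S\|^2,& i\notin S.\end{cases}
$$

We count small margins by $N^S(t)=\#\{i:e^S_i\le t\}$ and $N^S_{\rm in}(t)=\#\{i\in S:e^S_i\le t\}$.

We drop the label $S$ when it is clear, and use a hat when $S=\hat S$. For $A\subset[n]$, define

$$
\Sigma_A=\Psi_A^\top P^\perp_{S\setminus A}\Psi_A,\qquad W_A=\Sigma_A-\gamma I .
$$

Finally, let $v_i=-r_i$ for $i\in S$ and $v_i=r_i$ for $i\notin S$.

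**Lemma 1 (Cost of changing the support).** Let $T\subset A\subset[n]$. Suppose that $\Delta\in\mathbb R^{A\times d}$ vanishes outside $T$ and that $\Delta_i=v_i$ for $i\in T\cap S$. Then

$$
V_{S\triangle T}-V_S\le\sum_{i\in T}e_i+\tfrac\gamma2\|\Delta_T-v_T\|^2+\tfrac12\langle\Delta,W_A\Delta\rangle. \tag{2}
$$

Equality holds if $A=T$ and $\Delta=(x^{S\triangle T}-x^S)_T$.

*Proof.* Replace $x_A$ by $x_A+\Delta$ and refit the rows in $S\setminus A$. The result is supported in $S\triangle T$, and its residual is $P_S^\perp y-P^\perp_{S\setminus A}\Psi_A\Delta$. The loss therefore changes by $\frac12\langle\Delta,\Sigma_A\Delta\rangle-\langle u_A,\Delta\rangle$. Add the change in penalty and complete the square in each row of $T\setminus S$. In the equality case the new array is $x^{S\triangle T}$. ∎

### 2.3 Jumps of the M-estimator

Fix $\Psi$, and let $\xi$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries. Write $\varphi$ for the density of $y$ and $\mathbb E_\xi$ for the expectation over the noise.

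The cells $\{y:\hat S(y)=S\}$ form a finite semialgebraic partition. Up to $\mathcal H$-null sets, their essential boundaries consist of interfaces between pairs of cells [15, Theorem 4.17]. A *jump* is a triple $(S,S',y)$ with $y$ on the interface of $S$ and $S'$. We write

$$
T=S\triangle S',\qquad D=P_Sy-P_{S'}y,
$$

and use primes for quantities attached to $S'$. The *size* of the jump is $|T|$. Both supports are optimal at $y$, so

$$
\langle y,D\rangle=2\lambda(|S|-|S'|). \tag{3}
$$

We have $D\ne0$ almost everywhere on an interface. If $|S|\neq|S'|$, this follows from (3). Otherwise $P_S-P_{S'}$ is nonzero and traceless, so its kernel has codimension at least two.

The *jump measure* $\pi$ equals $\varphi(y)\mathcal H(dy)/\|D\|$ on the interface of each ordered pair $(S,S')$. It is symmetric in $S$ and $S'$.

**Lemma 2 (Stein's lemma with jumps; cf. [1, 8]).** For each $S$, let $Y_S$ be a $C^1$ vector field on $\mathbb R^{m\times d}$ whose values and derivatives grow at most polynomially. Then

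$$
\mathbb E_\xi\big[\sigma^{-2}\langle\xi,Y_{\hat S}\rangle-\operatorname{div}Y_{\hat S}\big]=\int\langle Y_S,D\rangle\,d\pi. \tag{4}
$$

*Proof.* Apply the Gauss–Green theorem to $\varphi Y_S$ on each cell and sum. The inner normal of the cell of $S$ is $D/\|D\|$, because $\nabla(V_{S'}-V_S)=D$. Quadrics have polynomial area growth, so all the integrals converge. ∎

Taking $Y_S=P_Sy$ shows that the degrees of freedom $\sigma^{-2}\mathbb E_\xi\langle\xi,\Psi\hat x\rangle$ equal $d\,\mathbb E_\xi|\hat S|+\frac12\int\|D\|^2d\pi$.

**Definition 2 (Search degrees of freedom).** The search degrees of freedom, and the part due to jumps of size at most $k$, are

$$
\mathrm{sdf}=\tfrac12\int\|D\|^2\,d\pi,\qquad \mathrm{sdf}_k=\tfrac12\int_{|T|\le k}\|D\|^2\,d\pi .
$$

## 3 VAMP and the Jump Correction

For a scalar precision $\gamma>0$, the denoiser for (1) is $g(r,\gamma)_i=r_i\mathbf 1\{\sqrt\gamma\|r_i\|>\theta\}$, where $\theta=\sqrt{2\lambda}$. Let $\varphi_{b^2}$ be the $\mathcal N(0,b^2I_d)$ density. After rescaling the variable of integration, the two parts of the Onsager term of [1] are

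$$
\alpha(b)=\frac{I_d}n\sum_i\int_{\|v\|>\theta}\varphi_{b^2}(v-\sqrt\gamma r_i)\,dv,\qquad
\mathsf c(b)=\frac1n\sum_i\int_{\|v\|=\theta}\varphi_{b^2}(v-\sqrt\gamma r_i)\frac{v\otimes v}\theta\,\mathcal H(dv).
$$

Let $s_1^2,\dots,s_n^2$ be the eigenvalues of $\Psi^\top\Psi$. In the original coordinates, one iteration maps $(r,\gamma)$ to $(r^+,\gamma^+)$ by

$$
\begin{aligned}
&x=g(r,\gamma),\qquad \eta=(\alpha+\mathsf c)^{-1}\gamma,\qquad \delta=\eta-\gamma I_d,\qquad q=(x\eta-r\gamma)\delta^{-1},\\
&\Psi^\top\Psi z+z\delta=\Psi^\top y+q\delta,\qquad \nu^{-1}=\tfrac1n\textstyle\sum_i(s_i^2I_d+\delta)^{-1},\\
&\gamma^+=\nu-\delta,\qquad r^+=(z\nu-q\delta)(\gamma^+)^{-1}.
\end{aligned} \tag{5}
$$

*Uncorrected* VAMP omits $\mathsf c$.

In SE, the denoiser input contains independent nondegenerate Gaussian noise. It therefore has a positive continuous density, and the SE correction has positive trace. For an orthonormal design, $\mathrm{sdf}=\mathrm{sdf}_1$ equals $n$ times this trace, evaluated at $\gamma=1$, noise variance $\sigma^2$ and the empirical law of $x_0$.

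## 4 Large-System Limit of the M-Estimator

### 4.1 Assumptions

The parameters $d\ge1$ and $\lambda,\sigma>0$ are fixed.

**Assumption 1 (Design and noise).** We have $n/m\to a\in(0,\infty)$. The entries of $\Psi$ and $\xi$ are independent, with laws $\mathcal N(0,1/m)$ and $\mathcal N(0,\sigma^2)$ respectively.

**Assumption 2 (Signal).** The signal is deterministic, and $\frac1n\sum_i\exp(\|x_{0,i}\|^2/C_0)\le e$. If $a\ge1$, we also require

$$
\limsup_{n\to\infty}\Big(\frac{d\sigma^2}{2\lambda}+\frac{\#\{i:x_{0,i}\ne0\}}m\Big)<c_0\quad\text{for some }c_0<\tfrac12 .
$$

The moment condition holds almost surely, for large $n$, when the rows are i.i.d. and sub-Gaussian. This includes both sparse priors used in [1]. For the baseline parameters of the sparse experiments in [1], the limit above is $1/4$.

### 4.2 Main results

Both assumptions are in force from now on.

**Theorem 1 (Pseudogap).**

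(a) With probability at least $1-n^{-9}$, all margins of $\hat S$ are at least $-Ct_{\min}$, and

$$
\hat N(t)\le Cnt^2\log(e/t)\qquad\text{for all }t\in[t_{\min},1].
$$

(b) For all $t_+,\epsilon\in(0,1)$ there is $t_->0$ such that, for large $n$ and with probability at least $1-\epsilon$,

$$
\hat N_{\rm in}(t)\ge \frac{c\,nt^2}{\log(e/t)}\qquad\text{for some }t\in[t_-,t_+].
$$

**Corollary 1 (VAMP at the M-estimator).** Evaluate $\alpha$ and $\mathsf c$ at $(\hat r,\hat\gamma)$.

(a) On the event of Theorem 1(a), $\operatorname{tr}\mathsf c(b)\le Cb\log(e/b)$ for all $b\in[t_{\min},1]$. If $b$ is a scale given by Theorem 1(b), then also $\operatorname{tr}\mathsf c(b)\ge cb/\log(e/b)$.

(b) On the same event, $g(\hat r,\hat\gamma)$ differs from $\hat x$ in at most $C\log^2n$ rows. If $t_{\min}\le b\to0$, then one iteration of (5), corrected or uncorrected, satisfies $\|r^+-\hat r\|^2/n\to0$ and $\gamma^+-\hat\gamma I_d\to0$ in probability.

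(c) Let $\bar\gamma>0$, and let $R$ have a positive continuous density on $\mathbb R^d$. Along no subsequence does the empirical law of the rows of $\hat x$ converge weakly, in probability, to the law of $g(R,\bar\gamma)$.

**Theorem 2 (Sizes of the jumps).** With probability at least $1-n^{-9}$ over $\Psi$, the following hold.

(a) $cn\le\mathrm{sdf}\le Cn$.

(b) $\mathrm{sdf}_k\le C\sqrt{kn}\,\ell_k^{3/2}$ for all $1\le k\le n$.

(c) For every $\kappa_+\in(0,1)$ there is a deterministic $\kappa_->0$ such that, for large $n$,

$$
\mathrm{sdf}_k\ge c\sqrt{kn}\,\ell_k^{-9}\qquad\text{for some }k\in[\kappa_-n,\kappa_+n].
$$

**Remark 1 (Interpretation).** For $d=1$ and $\lambda=\sigma^2$, problem (1) minimizes Mallows' $C_p$. By property (R2) below, $\sqrt{\hat\gamma}\,\hat r_i/\sigma$ is asymptotically the $z$-statistic for adding or dropping variable $i$. For $a<1$, Theorem 1 thus says that the histogram of these statistics dips to zero at $\pm\sqrt2$.

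**Remark 2 (Scope).** The lower bounds hold at some scale in every sufficiently long range of scales. We do not prove them at every scale, and the logarithmic factors do not match. Our design is Gaussian, while the sparse experiments in [1] use orthonormal rows.

## 5 Proof of Theorems 1 and 2

We first show that $\hat S$ has the local geometry of a fixed support. Theorem 1(a) then follows deterministically. The remaining claims come from Lemma 2, with different choices of vector field.

### 5.1 Regular supports

Set $k_0=n$ if $a<1$, and $k_0=\lfloor c_0m\rfloor$ otherwise. In both cases $\min(n,2k_0)\le(1-c)m$. In particular $\gamma_S\ge c$ whenever $|S|\le k_0$. Define

$$
M^-=(\Psi_S^\top\Psi_S)^{-1},\qquad M^+=\Psi_{S^c}^\top P_S^\perp\Psi_{S^c},\qquad \omega_k=C_1\sqrt{k\ell_k/n},
$$

where $C_1\ge1$. Then $\Sigma_A=(M^-_{AA})^{-1}$ for $A\subset S$, and $\Sigma_A=M^+_{AA}$ for $A\subset S^c$.

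**Definition 3 (Regular support).** A support $S$ is *regular* if the following hold.

- (R1) $c_1n\le|S|\le\min(k_0,(1-c_1)n)$.
- (R2) $\|W_A\|_{\rm op}\le\omega_{|A|}$ for every nonempty $A\subset[n]$.
- (R3) Let $M\in\{M^-,M^+\}$, and let $A_1,A_2$ be disjoint sets of its indices, of equal size $k\in[C_2\log n,c_2n]$. Then at least half the entries of $M_{A_1A_2}$ have absolute value at least $c_3/\sqrt n$.

Regularity depends on $\Psi$ and $S$, but not on $y$.

**Lemma 3 (The selected support is regular).** For suitable constants there is an event $\mathcal D$, depending only on $\Psi$, with $\mathbb P(\mathcal D^c)\le e^{-cn}$ and $\mathbb P(\mathcal D\cap\{\hat S\text{ is irregular}\})\le n^{-20}$. On $\mathcal D$,

$$
\|\Psi\|_{\rm op}\le C,\qquad \Psi_A^\top\Psi_A\succeq cI\quad\text{whenever }|A|\le2k_0. \tag{6}
$$

We prove this in Appendix A, and work on $\mathcal D$ from now on. If $S$ is optimal, then deleting or adding a single row does not lower the objective. Hence

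$$
\|x_i\|\ge\frac{\sqrt{2\lambda}}{\|\Psi_i\|}\ge c\quad(i\in S),\qquad \|u_i\|\le\sqrt{2\lambda}\,\|\Psi_i\|\le C\quad(i\in[n]). \tag{7}
$$

### 5.2 The pseudogap

Theorem 1(a) follows from Lemma 3 and the next statement.

**Lemma 4.** If $S$ is regular and optimal at $y$, then $e_i\ge-Ct_{\min}$ for all $i$, and $N(t)\le Cnt^2\log(e/t)$ for all $t\in[t_{\min},1]$.

*Proof.* We have $\|v_i\|^2\le C(1+|e_i|)$. Taking $A=T=\{i\}$ and $\Delta=v_i$ in (2) gives $e_i\ge-C\omega_1(1+|e_i|)$, which proves the first claim.

For the second claim we may assume that $t$ is below a small constant. Rows with $e_i\le t$ then satisfy $c\le\|v_i\|\le C$. Let $k=\lceil Knt^2\log(e/t)\rceil$ for a large constant $K$. Then $k\ge K\log n$, and $k/n$ is small.

Suppose that $N(t)\ge C_dk$, where $C_d$ is large depending only on $d$. By pigeonhole, there is a set $A$ of $2k$ rows with $e_i\le t$ that lies in $S$ or in $S^c$, and whose vectors $v_i$ make pairwise angles of at most $60^\circ$. Split $A$ into halves $A_1$ and $A_2$. We will find a subset of $A$ whose flip lowers the objective.

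*Reduction to a quadratic form.* Let $W'=W_A$ if $A\subset S^c$, and $W'=\gamma I-\gamma^2M^-_{AA}$ if $A\subset S$. In the second case $W_A-W'=W_A\Sigma_A^{-1}W_A$. So in both cases $\|W_A-W'\|_{\rm op}\le C\omega_k^2$.

Set $J_{ij}=W'_{ij}\langle v_i,v_j\rangle$. By (R2), applied to $A$ and to singletons,

$$
\|J\|_{\rm op}\le C\omega_k,\qquad |J_{ii}|\le C\omega_1\le Ct .
$$

By (R3), at least $k/3$ columns of $J_{A_1A_2}$ each have at least $k/4$ entries of absolute value at least $c/\sqrt n$. Optimality and (2), with $\Delta_T=v_T$, give

$$
\mathbf 1_T^\top J\mathbf 1_T\ge-C(t+\omega_k^2)|T|\qquad\text{for all }T\subset A. \tag{8}
$$

*A random choice of $T$.* Let $1/k\le q\le1/2$. Form $T_1$ by keeping each element of $A_1$ independently with probability $q$, and put $f_j=\sum_{i\in T_1}J_{ij}$. Form $T_2$ by keeping each element of $\{j\in A_2:f_j<0\}$ independently with probability $q$. Let $T=T_1\cup T_2$.

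If a fixed set $F\subset A$ is thinned in this way, the quadratic form of the result has expectation

$$
q^2\mathbf 1_F^\top J\mathbf 1_F+q(1-q)\sum_{i\in F}J_{ii}\le Cqk(q\omega_k+t).
$$

This bounds the terms within $T_1$ and, conditionally on $T_1$, those within $T_2$. The cross terms have expectation $-q\sum_{j\in A_2}\mathbb E(|f_j|-f_j)$. Also $\sum_j|\mathbb Ef_j|\le qk\|J\|_{\rm op}$ and $\mathbb E|T|\le2qk$. Averaging (8) therefore gives

$$
\frac1k\sum_{j\in A_2}\mathbb E|f_j|\le C(t+\omega_k^2+q\omega_k). \tag{9}
$$

Let $T_1'$ be an independent copy of $T_1$. Symmetrization and Khintchine's inequality give

$$
\mathbb E|f_j|\ge c\,\mathbb E\Big(\sum_{i\in T_1\triangle T_1'}J_{ij}^2\Big)^{1/2}.
$$

For each of the $k/3$ columns above, the number $X$ of large entries in this sum is binomial with mean at least $qk/4\ge1/4$. By Hölder's inequality, $\mathbb E\sqrt X\ge(\mathbb EX)^{3/2}(\mathbb EX^2)^{-1/2}\ge c\sqrt{qk}$. So the left side of (9) is at least $c\sqrt{qk/n}$.

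*Conclusion.* Take $q=c'/\ell_k$, with $c'$ small enough to absorb the term $q\omega_k$. This choice is allowed when $K$ is large. The term $\omega_k^2$ is absorbed because $k/n$ is small. We obtain $k/\ell_k\le Cnt^2$, with $C$ independent of $K$. But $\ell_k\le2\log(e/t)$, so $k/\ell_k\ge Knt^2/2$. This is a contradiction for large $K$. ∎

### 5.3 Structure of the jumps

Call $\Psi$ *typical* if $\mathcal D$ holds and $\mathbb P(\hat S\text{ is irregular}\mid\Psi)\le n^{-10}$. By Lemma 3 and Markov's inequality, this has probability at least $1-2n^{-10}$.

Fix a typical $\Psi$ for the rest of Section 5, and write $\mathbb E=\mathbb E_\xi$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on auxiliary parameters, but are uniform over typical designs. By Assumption 2 and (6), $\|\Psi x_0\|^2\le Cn$. A jump is *regular* if both of its supports are regular.

**Lemma 5.** Consider a regular jump, and let $\Delta=(x'-x)_T$.

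(a) We have $|T|+\|\Delta\|^2\le C\|D\|^2$, and $u_i'=\gamma x_i-(W_T\Delta)_i$ for $i\in S\setminus S'$.

(b) If $|T|\le c_4n$, then $\sum_{i\in T}|e_i|\le C_3\omega_{|T|}|T|$ and $\|D\|^2\le C|T|$.

*Proof.* (a) As in Lemma 1, $D=-P_{S\cap S'}^\perp\Psi_T\Delta$. Hence $\|D\|^2=\langle\Delta,\Sigma_T\Delta\rangle$ and $u_T'-u_T=-\Sigma_T\Delta$. Since $|S\cup S'|\le2k_0$, (6) gives $cI\preceq\Sigma_T\preceq CI$. By (7), every row of $\Delta$ has norm at least $c$. Finally, $u_i=0$ and $\Delta_i=-x_i$ for $i\in S\setminus S'$.

(b) Write $\omega=\omega_{|T|}$, which is small when $c_4$ is small. The equality case of (2), with $V_{S'}=V_S$, gives

$$
\sum_{i\in T}e_i+\tfrac\gamma4\|\Delta-v_T\|^2\le\omega\|v_T\|^2\le C\omega\Big(|T|+\sum_{i\in T}|e_i|\Big).
$$

By Lemma 4, $\sum_T|e_i|\le\sum_Te_i+C\omega|T|$. Rearranging yields $\sum_T|e_i|+\|\Delta-v_T\|^2\le C\omega|T|$. It follows that $\|D\|^2\le C\|\Delta\|^2\le C|T|$. ∎

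A *weight* is a family of $C^1$ functions $w_S(y)\in[0,1]$ with $\sup\|\nabla w_S\|=O(n^{-1/2})$.

**Lemma 6.**

(a) Every weight satisfies $\int w_S\|D\|^2d\pi\le Cn\,\mathbb Ew_{\hat S}+O(1)$. In particular, $\mathrm{sdf}\le Cn$.

(b) Irregular jumps contribute $o(1)$ to $\int\|D\|^2d\pi$. Those with $S$ regular also contribute $o(1)$ to $\int|T|\,d\pi$.

(c) $\int(|S|-|S'|)^2d\pi\le Cn^{3/2}$.

*Proof.* The reflection $2P_Sy-y$ has norm $\|y\|$ and divergence at least $-md$. It also satisfies $\langle2P_Sy-y,D\rangle=\|D\|^2$. So for $w_S\ge0$, Lemma 2 with $Y_S=w_S\,(2P_Sy-y)$ gives

$$
\int w_S\|D\|^2d\pi\le\mathbb E\Big[w_{\hat S}\big(\sigma^{-2}\|\xi\|\|y\|+md\big)+\|y\|\,\|\nabla w_{\hat S}\|\Big]. \tag{10}
$$

Part (a) follows from the Gaussian tail of $\|\xi\|$.

For (b), take $w_S=(1+\|y\|^2)\mathbf 1\{S\text{ irregular}\}$ in (10). By Cauchy–Schwarz and the symmetry of $\pi$, irregular jumps contribute at most $Cn^{-3}$ to $\int(1+\|y\|^2)\|D\|^2d\pi$. Now let $S$ be regular. If $|S'|\le k_0$, the proof of Lemma 5(a) gives $|T|\le C\|D\|^2$. Otherwise $|S'|>|S|$, and (3) gives $|T|\le n\le Cn\|y\|^2\|D\|^2$. This proves (b).

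For (c), take $Y_S=|S|\,y$ in (4). By (3) and symmetry, the right side is $\lambda\int(|S|-|S'|)^2d\pi$. The left side is at most $n\,\mathbb E|\sigma^{-2}\langle\xi,y\rangle-md|\le Cn^{3/2}$. ∎

The remaining vector fields move the selected rows radially. For a scalar function $\phi$ on $\mathbb R^d$, the field $Y_S=\sum_{i\in S}\phi(x_i)\Psi_ix_i$ satisfies

$$
\operatorname{div}Y_S=\sum_{i\in S}\big(d\,\phi(x_i)+\langle x_i,\nabla\phi(x_i)\rangle\big),\qquad
\langle Y_S,D\rangle=\sum_{i\in S\setminus S'}\phi(x_i)\langle x_i,u_i'\rangle. \tag{11}
$$

These identities hold because $x_S=\Psi_S^\dagger y$ and $\Psi^\top D=u'-u$. To control $\langle\xi,Y_S\rangle$, we use the Gaussian tail bound

$$
\mathbb E\sum_i\|\Psi_i^\top\xi\|\,\mathbf 1\{\|\Psi_i^\top\xi\|>h\}\le Cne^{-ch^2}. \tag{12}
$$

### 5.4 Proof of Theorem 2(b)

Let $t\in[t_{\min},1/2]$ and $\Lambda=\log(e/t)$. Use the field in (11) with $\phi(x_i)=(2-e_i/t)_+^2$ for regular $S$, and set $Y_S=0$ otherwise. Write $\Phi=\langle Y_S,D\rangle$.

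Suppose that $S$ is regular and optimal. By Lemma 4, at most $Cnt^2\Lambda$ rows have $\phi(x_i)\ne0$, and on these rows $\phi(x_i)$ and $\|x_i\|$ are bounded. By (7),

$$
|\Phi|\le C\min(|T|,\,nt^2\Lambda). \tag{13}
$$

Moreover $-\langle x_i,\nabla\phi(x_i)\rangle=2\gamma\|x_i\|^2(2-e_i/t)_+/t$. This lies in $[0,C/t]$, and it is at least $c/t$ when $e_i\le t$. By (12) with $h=\Lambda$, we have $\mathbb E|\langle\xi,Y_{\hat S}\rangle|\le Cnt^2\Lambda^2$. Lemma 2 therefore gives

$$
\frac ct\,\mathbb E\big[\hat N_{\rm in}(t);\ \hat S\text{ regular}\big]-Cnt^2\Lambda^2\ \le\ \int\Phi\,d\pi\ \le\ Cnt\Lambda. \tag{14}
$$

We next bound $\Phi$ from below on regular jumps. Lemma 5(a) gives $\langle x_i,u_i'\rangle\ge\frac\gamma2\|x_i\|^2-\frac1{2\gamma}\|(W_T\Delta)_i\|^2$ for $i\in S\setminus S'$. Hence

$$
\Phi\ge c\,\#\{i\in S\setminus S':e_i\le t\}-C\omega_{|T|}^2\|D\|^2.
$$

If $|T|\le nt$, then $\omega_{|T|}^2\le Ct\Lambda$. If $|T|>nt$, then (13) gives $|\Phi|\le Ct\Lambda|T|\le Ct\Lambda\|D\|^2$. So every regular jump satisfies

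$$
\Phi\ge c\,\mathbf 1\{|T|\le nt\}\,\#\{i\in S\setminus S':e_i\le t\}-Ct\Lambda\|D\|^2. \tag{15}
$$

Since $\mathrm{sdf}\le Cn$, we may assume that $k/n$ is small. We may also assume $C_3\ge1$. Take $t=4C_3\omega_k$, so that $k\le nt$ and $\Lambda\le\ell_k$.

Consider a regular jump with $|T|\le k$ and $|S\setminus S'|\ge|T|/2$. By Lemma 5(b), at most $|T|/4$ rows of $T$ have $e_i>t$. The count in (15) is therefore at least $|T|/4\ge c\|D\|^2$. Every jump has this orientation after possibly exchanging $S$ and $S'$. Integrating (15), and using (13), (14) and Lemma 6, we get

$$
c\cdot\mathrm{sdf}_k\le\int\Phi\,d\pi+Ct\Lambda\cdot\mathrm{sdf}+o(1)\le Cnt\Lambda\le C\sqrt{kn}\,\ell_k^{3/2}.\qquad∎
$$

### 5.5 Proof of the lower bounds

Let $w$ be a weight that vanishes on irregular supports, and let $L$ be large and independent of $n$. Apply Lemma 2 to $w_S$ times the field in (11), with $\phi(x_i)=e^{-L\|x_i\|^2}$. Define

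$$
I_S=\frac1n\sum_{i\in S}\|x_i\|^2e^{-L\|x_i\|^2}\in[0,1].
$$

The product $w_SI_S$ is again a weight.

By (7), the integrand on the right of (4) is at most $Cw_S\min(|T|,nI_S)$. On the left, the gradient of $w$ contributes $O(1)$. By (7), (11), and (12) with $h=L^{2/3}$, the rest of the left side is at least

$$
n(2L-C-CL^{2/3})\,\mathbb E[w_{\hat S}I_{\hat S}]-Cne^{-cL^{4/3}}.
$$

For all large $L$ we conclude that

$$
L\,\mathbb E[w_{\hat S}I_{\hat S}]\le\frac Cn\int w_S\min(|T|,nI_S)\,d\pi+Ce^{-cL^{4/3}}+o(1). \tag{16}
$$

If $\hat S$ is regular and $\|y\|^2\le Cn$, then $\|\hat x\|^2\le Cn$. By (R1) and (7), at least $c_1n/2$ rows then satisfy $c\le\|\hat x_i\|\le C$. Hence

$$
\mathbb E[w_{\hat S}I_{\hat S}]\ge ce^{-CL}\,\mathbb Ew_{\hat S}-o(1). \tag{17}
$$

**Proof of Theorem 2(a).** The upper bound is in Lemma 6(a). For the lower bound take $w_S=\mathbf 1\{S\text{ regular}\}$. By Lemmas 5(a) and 6(b), the integral in (16) is at most $C\cdot\mathrm{sdf}+o(1)$. So

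$$
ce^{-CL}\le C\cdot\mathrm{sdf}/n+Ce^{-cL^{4/3}}+o(1).
$$

Taking $L$ to be a large constant gives $\mathrm{sdf}\ge cn$. ∎

**Proof of Theorem 1(b).** If too few rows have small margins, jumps of intermediate size are essentially impossible. We show that the remaining jumps cannot account for the left side of (16).

Fix large integers $j_0<j_1$. Define $\kappa_0>\kappa_1$ by $6C_3\omega_{\kappa_0n}=2^{-j_0}$ and $6C_3\omega_{\kappa_1n}=2^{-j_1}$. These numbers do not depend on $n$. We have $\kappa_0\le c_4$, and $\kappa_1\to0$ as $j_1\to\infty$.

Call a jump *balanced* if $|S\setminus S'|\ge|T|/3$. Consider a regular balanced jump of size $l\in[\kappa_1n,\kappa_0n]$. Choose $j\in[j_0,j_1]$ with $2^{-j-1}<6C_3\omega_l\le2^{-j}$. Then $l\ell_l\ge cn4^{-j}$, which also implies $\ell_l\le Cj$. By Lemma 5(b), at most $l/6$ rows of $T$ have $e_i>2^{-j}$. Therefore

$$
N_{\rm in}^S(2^{-j})\ge l/6\ge c_5\,n4^{-j}/j, \tag{18}
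$$

with $c_5$ independent of $j_0$ and $j_1$.

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Put

$$
w_S=\mathbf 1\{S\text{ regular}\}\prod_{j=j_0}^{j_1}\chi\Big(\frac{2j4^j}{c_5n}\sum_{i\in S}\chi(2^je_i)\Big).
$$

By (6), each inner sum has gradient of norm $O(\sqrt n)$, so $w$ is a weight. We split the integral in (16) into five parts.

1. Irregular jumps contribute $o(1)$, by Lemma 6(b).
2. Regular jumps with $|T|<\kappa_1n$ contribute at most $Cn\kappa_1^{1/3}$, by Lemma 5(a) and Theorem 2(b).
3. Unbalanced jumps with $|T|\ge\kappa_1n$ have $|S'|-|S|\ge|T|/3$. They contribute $O(\sqrt n)$, by Lemma 6(c).
4. Regular balanced jumps with $\kappa_1n\le|T|\le\kappa_0n$ have $w_S=0$, by (18).
5. Regular jumps with $|T|>\kappa_0n$ have $nI_S\le CI_S\|D\|^2/\kappa_0$. By Lemma 6(a), they contribute at most $(Cn/\kappa_0)\,\mathbb E[w_{\hat S}I_{\hat S}]+O(1)$.

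For $L\ge C/\kappa_0$, the last part is absorbed by the left side of (16). With (17), this gives

$$
\mathbb Ew_{\hat S}\le Ce^{CL}\big(\kappa_1^{1/3}+e^{-cL^{4/3}}\big)+o(1).
$$

Choose $j_0$ with $2^{1-j_0}\le t_+$. Then choose $L$, and then $j_1$, so that the right side is below $\epsilon/3$ for large $n$.

With conditional probability at least $1-\epsilon/2$, the support $\hat S$ is regular and $w_{\hat S}<1$. Some factor of $w_{\hat S}$ then has argument greater than $1$, so

$$
\hat S\text{ is regular and }\quad\hat N_{\rm in}(2^{1-j})\ge\frac{c_5\,n4^{-j}}{2j} \tag{19}
$$

for some $j\in[j_0,j_1]$. Averaging over $\Psi$ proves the claim, with $t_-=2^{1-j_1}$. ∎

**Proof of Theorem 2(c).** Apply the preceding argument with $\epsilon=1/2$ and $j_0$ large. Since $\sum_{j\ge3}j^{-2}<1/2$, there is a $j\in[j_0,j_1]$ for which (19) has conditional probability at least $j^{-2}$. Use $t=2^{1-j}$ in Section 5.4, so that $\Lambda$ is of order $j$. The left inequality in (14) gives

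$$
\int\Phi\,d\pi\ge cnt\Lambda^{-3}.
$$

Let $k=\lceil nt^2\Lambda^{12}\rceil$. Then $4^{-j_1}n\le k\le\kappa_+n$, and $\ell_k$ is of order $\Lambda$. Summing Theorem 2(b) over dyadic sizes and using Lemma 5(a), the regular jumps of size greater than $k$ have $\pi$-measure at most $C\sqrt{n/k}\,\ell_k^{3/2}$. By (13) and Lemma 6(b),

$$
\int\Phi\,d\pi\le C\cdot\mathrm{sdf}_k+Cnt^2\Lambda\sqrt{n/k}\,\ell_k^{3/2}+o(1)\le C\cdot\mathrm{sdf}_k+Cnt\Lambda^{-7/2}.
$$

For large $j_0$ the last term is absorbed. Thus $\mathrm{sdf}_k\ge cnt\Lambda^{-3}\ge c\sqrt{kn}\,\ell_k^{-9}$. ∎

## 6 Conclusion

The jump correction of [1] describes the VAMP iterates, but it does not extend to the $\ell_0$-penalized M-estimator with a Gaussian design. The minimizer has so few rows near the threshold that the correction vanishes. Its search degrees of freedom come instead from jumps that exchange a positive fraction of all rows, which a row-wise correction does not count. We determined the exponents of both effects.

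It remains to remove the logarithms and to prove the lower bounds at every scale. Other rotationally invariant designs would need a substitute for Lemma 3, whose proof uses the independence of the columns.

## A Proof of the Regularity of the Selected Support

We use two standard facts about a $k\times N$ matrix $Z$ with i.i.d. $\mathcal N(0,1)$ entries.

- (F1) If $N-k\ge4$ and $s\ge1$, then $\mathbb P\big(\|Z^\dagger\|_{\rm op}\ge\frac{e\sqrt N}{N-k+1}s\big)\le s^{-(N-k+1)}$ [16, Proposition 10.4].
- (F2) If $Q$ is symmetric with $\|Q\|_{\rm op}\le1$, then $\|ZQZ^\top-(\operatorname{tr}Q)I\|_{\rm op}\le C(\sqrt{N(k+s)}+k+s)$ with probability at least $1-2e^{-s}$. This is Bernstein's inequality on a $1/4$-net of the sphere.

**The event $\mathcal D$.** Since $\min(n,2k_0)\le(1-c)m$, (F1) and a union bound give the lower bound in (6), with exponentially small failure probability. The upper bound follows from (F2). We define $\mathcal D$ by (6) and the following condition. For all disjoint $A,B$ with $|A|+|B|\le k_0$, the matrix $H=\Psi_B^\top P_A^\perp\Psi_B$ satisfies

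$$
\Big|\frac1m\operatorname{tr}H^{-1}-\frac{|B|}{m-|A|-|B|-1}\Big|\le\frac C{\sqrt n}. \tag{20}
$$

To verify (20), write $H=G^\top G$, where $G$ is $(m-|A|)\times|B|$ with i.i.d. $\mathcal N(0,1/m)$ entries. The fraction in (20) is the inverse Wishart mean. Replace each singular value $s$ of $G$ by $\max(s,c')$, for a small $c'>0$. This changes nothing when (6) holds, and by (F1) it changes the mean by $O(e^{-cn})$.

The truncated statistic is $(C/n)$-Lipschitz in the standardized entries of $G$. By Gaussian concentration, it deviates from its mean by more than $C/\sqrt n$ with probability at most $4^{-n}$, for large $C$. There are at most $3^n$ pairs $(A,B)$.

**Proof of (R1).** If $a\ge1$, comparison with $x_0$ gives $\lambda|\hat S|\le\frac12\|\xi\|^2+\lambda\#\{i:x_{0,i}\neq0\}$. So $|\hat S|\le k_0\le n/2$, except with probability $e^{-cn}$.

For the other bounds we use an observation. Let $X\in\mathbb R^{N\times d}$ be Gaussian, with covariance between $cI$ and $CI$ and with $\|\mathbb EX\|^2\le CN$. Let $O\subset\mathbb R^d$ be a fixed nonempty open set. Then some row of $X$ lies in $O$, except with probability $2e^{-c'N}$. To see this, write $X=X'+X''$, where $X''$ has i.i.d. $\mathcal N(0,c)$ entries and is independent of $X'$. Except with probability $e^{-N}$, half the rows of $X'$ are bounded by a constant. Given $X'$, the corresponding rows of $X$ fall in $O$ independently, each with probability bounded below.

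Fix $\Psi$ in $\mathcal D$. If $|S|\le k_0/2$, apply the observation to $u^S_F$, where $F\subset S^c$ has size $\lfloor k_0/2\rfloor$ and $O$ is the exterior of a large ball. If $a<1$ and $|S|\ge n/2$, apply it to $x^S_S$, with $O$ a small ball around zero. By (7), each such $S$ is optimal with probability at most $2e^{-cn}$. For small $c_1$, a union bound over the supports with $|S|<c_1n$ or $|S|>(1-c_1)n$ proves (R1), with failure probability $e^{-cn}$.

**Conditioning.** A union bound over all supports is too costly for (R2) and (R3). Instead we fix only the part of $\hat S$ inside a given set.

Let $A$ be a set of size $k$, partitioned as $A_-\cup A_+$. Let $\tilde S$ be the first minimizer of $V_S$ among the supports that satisfy (R1) and $S\cap A=A_-$. We discard partitions for which there is no such support. If $\hat S$ satisfies these two conditions, then $\hat S=\tilde S$. So it suffices to check the conditions involving $A$ for $\tilde S$, and then sum over the at most $e^{2k\ell_k}$ choices of $(A_-,A_+)$.

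Let $\mathbb P_0$ be the law of $(\Psi,y)$ when the rows of $x_0$ in $A$ are set to zero. Assumption 2 and Jensen's inequality give $\|x_{0,A}\|^2\le C_0k\ell_k$. Given $\Psi$, the likelihood ratio has second moment $\exp(\|\Psi_Ax_{0,A}\|^2/\sigma^2)$ under $\mathbb P_0$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies

$$
\mathbb P(\mathcal E\cap\mathcal D)\le e^{Ck\ell_k}\,\mathbb P_0(\mathcal E\cap\mathcal D)^{1/2}.
$$

Since $k\ell_k\ge\log n$, it is enough to bound each failure probability under $\mathbb P_0$ by $Ce^{-Kk\ell_k}$, for a sufficiently large constant $K$.

Write $\Psi_\pm=\Psi_{A_\pm}$, $Q=\Psi_-^\top\Psi_-$ and $B=\tilde S\setminus A_-$. The objective of each competing support depends only on $P^\perp_{A_-}\Psi_{A^c}$ and $P_{A_-}^\perp y$. So under $\mathbb P_0$, both $B$ and $H=\Psi_B^\top P_{A_-}^\perp\Psi_B$ are measurable with respect to

$$
\mathcal F=\sigma\big(\Psi_-,\ P_{A_-}^\perp\Psi_{A^c},\ \xi\big).
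$$

Given $\mathcal F$, the matrices $Z=\sqrt m\,Q^{-1/2}\Psi_-^\top\Psi_B$ and $\sqrt m\,\Psi_+$ are independent and standard Gaussian. We restrict to the $\mathcal F$-measurable event that $Q$ and $H$ have spectra in $[c,C]$ and that $H$ satisfies (20). This event contains $\mathcal D$.

**Proof of (R2).** Write $\Sigma_{--},\Sigma_{-+},\Sigma_{++}$ for the blocks of $\Sigma_A$ for the support $\tilde S$. Block inversion gives

$$
\Sigma_{--}^{-1}=M^-_{A_-A_-}=Q^{-1/2}\Big(I+\frac1mZH^{-1}Z^\top\Big)Q^{-1/2}. \tag{21}
$$

By (20), $1+\frac1m\operatorname{tr}H^{-1}=\gamma^{-1}+O(k/n+n^{-1/2})$.

Apply (F2) with $s=Kk\ell_k$ to $Q$ and to $ZH^{-1}Z^\top$. This gives $\|\Sigma_{--}^{-1}-\gamma^{-1}I\|_{\rm op}\le C\sqrt{k\ell_k/n}$. Since $\Sigma_{--}\preceq Q\preceq CI$, a bound of the same form holds for $\Sigma_{--}-\gamma I$.

Now condition also on $\Psi_{A^c}$. The block $\Sigma_{++}=\Psi_+^\top P_B^\perp\Psi_+$ has mean $(\gamma+|A_-|/m)I$. The block $\Sigma_{-+}$ has the law of $\Sigma_{--}^{1/2}Z'/\sqrt m$, where $Z'$ is standard Gaussian of size $|A_-|\times|A_+|$. By (F2), both $\Sigma_{++}-\gamma I$ and $\Sigma_{-+}$ have operator norm at most $C\sqrt{k\ell_k/n}$, with the required probability. This proves (R2) for large $C_1$.

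**Proof of (R3).** Here $A=A_1\cup A_2$ has size $2k$, and there are at most $e^{2k\ell_k}$ pairs $(A_1,A_2)$. We claim that, except with probability $e^{-cn}$, the block $M_{A_1A_2}$ is conditionally Gaussian with covariance at least $(c/n)I$. The constants in this claim do not depend on $c_2$, once $c_2$ is small.

For $M^+$, take $A_+=A$ and condition on everything except $\Psi_{A_2}$. The block is $(P_B^\perp\Psi_{A_1})^\top\Psi_{A_2}$. By (F1), the least singular value of $P_B^\perp\Psi_{A_1}$ is at least $c$, except with probability $e^{-cn}$.

For $M^-$, take $A_-=A$ and put $\Gamma=Q^{-1/2}Z/\sqrt m$, with row blocks $\Gamma_1$ and $\Gamma_2$. By (21), the block is $(Q^{-1})_{A_1A_2}+\Gamma_1H^{-1}\Gamma_2^\top$. Given $\mathcal F$ and $\Gamma_1$, the matrix $\Gamma_2$ is Gaussian with covariance at least $(c/n)I$. Since $|B|\ge c_1n/2\ge4k$, (F1) gives $\Gamma_1\Gamma_1^\top\succeq cI$, except with probability $e^{-cn}$. This proves the claim.

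A bound on the Gaussian density now shows that any specified $\lceil k^2/2\rceil$ entries are all smaller than $c_3/\sqrt n$ in absolute value with probability at most $(Cc_3)^{k^2/2}$. There are at most $2^{k^2}$ ways to specify them. For small $c_3$, the failure probability is therefore at most $e^{-k^2}+e^{-cn}$. This is at most $2e^{-2Kk\ell_k}$ for $C_2\log n\le k\le c_2n$, provided $C_2$ is large and $c_2$ is small. Lemma 3 follows. ∎

## B Proof of Corollary 1

**Proof of (a).** Let $h_i=\big|\sqrt{\hat\gamma}\|\hat r_i\|-\theta\big|$. Then $h_i\le2|e_i|/\theta$, and $|e_i|\le Ch_i$ when $h_i\le1$.

For $b\le1$, the trace of the $i$-th integral in $\mathsf c(b)$ is at most $Cb^{-1}e^{-h_i^2/(4b^2)}$. By Theorem 1(a), for each integer $j\ge1$ at most $Cnj^2b^2\log(e/b)$ rows have $h_i\le jb$. Summing over $j$ gives the upper bound.

If $e_i\le b$, then $h_i\le Cb$, and the trace of the $i$-th integral is at least $c/b$. Hence $\operatorname{tr}\mathsf c(b)\ge c\hat N(b)/(nb)$, which gives the lower bound.

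**Proof of (b).** Every row with $e_i>0$ satisfies $g(\hat r,\hat\gamma)_i=\hat x_i$. There are at most $\hat N(t_{\min})\le C\log^2n$ other rows, and on them $\hat r_i$ is bounded.

Let $\rho=|\hat S|/n$, which lies in $[c_1,1-c_1]$ with high probability. All but $o(n)$ rows have $e_i>\sqrt b$, so $\alpha(b)=\rho I_d+o(1)$. By (a), $\mathsf c(b)=o(1)$. Also $\|\hat x\|+\|\hat r\|=O(\sqrt n)$ with high probability. The steps of (5) after the denoiser are affine in the arrays and locally Lipschitz in the precisions. So it suffices to run (5) with $x=\hat x$ and $\alpha+\mathsf c=\rho I_d$.

In that case $\eta=\hat\gamma/\rho$, $\delta=\eta-\hat\gamma$ and $q=\hat x-\hat u/\delta$. Since $\Psi^\top y=\Psi^\top\Psi\hat x+\hat u$, we get $z=\hat x$.

By the Marchenko–Pastur law, $\nu$ is asymptotic to the unique positive solution of $\nu=\delta+\nu/(\nu+a)$, locally uniformly in $\delta>0$. The value $\eta$ solves this equation up to $o(1)$, because $\hat\gamma+a\rho=1+o(1)$. Hence $\gamma^+=\hat\gamma+o(1)$, and $r^+=\hat x+\hat u/\gamma^+$ is within $o(\sqrt n)$ of $\hat r$.

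**Proof of (c).** Suppose that the convergence holds along a subsequence, and let $X=g(R,\bar\gamma)$. By (7), $|\hat S|/n\to\mathbb P(X\ne0)$, so $\hat\gamma$ converges to a constant $\gamma_*>0$. It follows that $\hat N_{\rm in}(t)/n$ converges to

$$
p(t)=\mathbb P\Big(X\ne0,\ \tfrac{\gamma_*}2\|X\|^2-\lambda\le t\Big).
$$

Theorem 1(a) gives $p(t)=o(t)$ as $t\downarrow0$, and Theorem 1(b) gives $p(t)>0$ for every $t>0$. If $\bar\gamma\ge\gamma_*$, the positive density of $R$ gives $\liminf_{t\downarrow0}p(t)/t>0$. If $\bar\gamma<\gamma_*$, then $p$ vanishes near zero. Both cases are contradictory. ∎
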